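# Every Two-Sample Test Yields a Credal Test at Nearly Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finitely generated credal set is the convex hull of several unknown distributions, each observed through samples. We show that any two-sample test can be turned into a test for such sets. Suppose that two credal sets have $k$ generators in total, and that the test distinguishes each member of one set from each member of the other with $m$ observations per sample. Calling the test as a black box, a polynomial-time algorithm then rejects the hypothesis that the sets intersect, and finds one function separating them, from $\tilde O(km)$ observations. Its level holds in finite samples, with no assumption on the distributions or the test. Up to logarithms, the average cost per source is that of one precise comparison, which is optimal in the worst case. The algorithm chooses which source to sample as it runs, and this is necessary: with sample sizes fixed in advance, the worst-case cost is $\tilde\Theta(k^2m)$. For fixed $k$, it follows that credal specification, inclusion, equality and plausibility all have the minimax sample complexity of two-sample testing, up to logarithms, for every convex class of distributions and every jointly convex divergence.

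## 1 Introduction

Evidence about a population often comes from several sources whose relative importance is unknown. An analyst may hold measurements from a number of clinics without knowing which weighting of the clinics represents the country. Imprecise probability describes this state of knowledge by a *credal set*, the set of all mixtures of the sources (Walley, 1991). Chau et al. (2024) introduced hypothesis tests for comparing such sets from samples. They estimate mixture weights by minimising a kernel discrepancy, and then run a kernel two-sample test on a vanishing fraction of the data. Their guarantees are asymptotic and require regularity conditions.

How much harder is it to compare credal sets than to compare two distributions? The analyst may already have a good two-sample test, based on a classifier, a nearest-neighbour graph, optimal transport or collision counts. For such a test, the search over weights has no apparent structure. The statistic need not be convex in the weights, each pair of mixtures may differ in a different way, and the number of distinguishable pairs can be exponential in the number of sources.

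**Our contributions.** We answer this question for arbitrary two-sample tests. Let $m$ be the sample size of the given test and $k$ the number of sources.

Our main result, Theorem 4, converts the test into a polynomial-time test of whether two credal sets intersect. The new test is valid in finite samples. It has power whenever the given test has power against every pair of mixtures, and it uses $\tilde O(km)$ observations in total. Corollaries 5 and 6 treat the other credal hypotheses and transfer minimax rates.

Theorem 7 gives lower bounds. It shows that $km$ observations are necessary, and that fixing the sample sizes in advance can cost a further factor of $k$. In the equal-size design of Chau et al., this determines the worst-case cost of all four of their hypotheses up to logarithms.

| Design | Specification | Plausibility | Inclusion, equality |
|---|---|---|---|
| On demand | $\tilde\Theta(km)$ | $\tilde\Theta(km)$ | $\tilde O(k^2m)$ |
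| Equal sample sizes | $\tilde\Theta(k^2m)$ | $\tilde\Theta(k^2m)$ | $\tilde\Theta(k^2m)$ |

**Table 1:** Total number of observations at constant error probabilities, in the worst case over two-sample tests. The two sets have equally many sources, except for specification. The lower bounds in the second row assume that $m$ exceeds a fixed polynomial in $k$.

Section 2 sets out the model and Section 3 states the results. Section 4 covers related work, and Section 5 discusses limitations. Supporting algorithms are in Appendix A and all proofs are in Appendix B.

## 2 Preliminaries

Let $\mathcal X$ be a measurable space, and write $Pf=\int f\,dP$ and $Pf^2=\int f^2\,dP$. A *gamble* is a measurable function $f:\mathcal X\to[-1,1]$. We write $\Delta_r$ for the probability simplex in $\mathbb R^r$, $\mathbf e_j$ for the coordinate vectors and $[n]=\{1,\dots,n\}$. The notation $\tilde O$ hides powers of $\log(km/(\alpha\delta))$, where $\alpha$ and $\delta$ are defined below.

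### 2.1 Credal Sets and Sampling Designs

The *sources* are unknown distributions $P_1,\dots,P_\ell$ and $Q_1,\dots,Q_r$, with convex hulls $\mathcal C_X$ and $\mathcal C_Y$. They need not be distinct or linearly independent. Put $k=\ell+r$. Listing a source twice if necessary, we assume $k\ge3$.

We also list the sources as $R_1,\dots,R_k$, with signs $\sigma_j=1$ for $j\le\ell$ and $\sigma_j=-1$ for $j>\ell$. A weight vector $z\in Z:=\Delta_\ell\times\Delta_r$ determines the mixtures
$$P^z=\sum_{j\le \ell}z_jR_j,\qquad Q^z=\sum_{j>\ell}z_jR_j .$$

Chau et al. (2024) consider four null hypotheses. *Plausibility* is $\mathcal C_X\cap\mathcal C_Y\ne\emptyset$, and *specification* is its special case $\ell=1$. *Inclusion* is $\mathcal C_X\subseteq\mathcal C_Y$, and *equality* is $\mathcal C_X=\mathcal C_Y$.

In a *fixed design*, the number of observations from each source is set in advance. With *on-demand sampling*, the source of each new independent observation may depend on the past. A draw from $P^z$ or $Q^z$ costs one observation.

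### 2.2 Black-box Two-sample Testing

A *base test* is a measurable map $T:\mathcal X^m\times\mathcal X^m\to[0,1]$, which may also depend on a random seed. Let $\beta_T(P,Q)$ be its expectation under $P^m\otimes Q^m$, that is, its rejection probability. For $\delta\in(0,1]$, we say that $T$ *$\delta$-separates* $\mathcal C_X$ from $\mathcal C_Y$ if
$$\beta_T(P,Q)-\beta_T(Q,Q)\ge\delta\qquad\text{for all }P\in\mathcal C_X,\ Q\in\mathcal C_Y .$$
For instance, a test with level $0.05$ and power $0.8$ against each pair has $\delta=0.75$.

This condition defines the alternatives that $T$ *detects* for plausibility and specification. For inclusion, we require that $T$ $\delta$-separates some $\{P_i\}$ from $\mathcal C_Y$. For equality, we require this or the same statement with the two sets exchanged.

Let $\alpha\in(0,1/2)$. A credal test *inherits* $T$ if it rejects with probability at most $\alpha$ under every null configuration, and with probability at least $1-\alpha$ under every alternative that $T$ detects.

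## 3 Black-box Credal Tests

Our test collects gambles until every weight vector is refuted by one of them. Linear programming duality then combines them into one gamble that refutes all weight vectors.

### 3.1 Fundamental Concepts

**Witnesses.** Set $\gamma=\delta^2/(640m)$. For a gamble $f$ and a penalty $a\in(0,1]$, define
$$V(f,z)=P^zf^2+Q^zf^2+2\gamma,\qquad L_a(f,z)=P^zf-Q^zf-aV(f,z).$$
Both functions are affine in $z$, and $L_a(f,z)>0$ implies $P^z\neq Q^z$. The weights that *survive* a finite family $\mathcal W$ of gambles form the polytope
$$S_a(\mathcal W)=\{z\in Z: L_a(f,z)\le0\text{ for all }f\in\mathcal W\},$$
which grows with $a$. The base test enters only through the following result.

**Proposition 1.** *The procedure* `witness` *of Appendix A.1 draws at most $1/\gamma$ observations from $P$ and $Q$ and returns a gamble $f$. If $\beta_T(P,Q)-\beta_T(Q,Q)\ge\delta$, then with probability at least $1/2$,*
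$$Pf-Qf>4\gamma\qquad\text{and}\qquad Pf^2+Qf^2\le2\gamma .$$

For $(P,Q)=(P^z,Q^z)$, these inequalities give $L_1(f,z)>0$.

**Centres.** Let $C\subseteq Z$ be a polytope of full dimension $k-2$. Let $\pi_C$ be the probability measure on $C$ with Lebesgue density proportional to
$$\exp\Big(-k\sum_{j=1}^k z_j\log z_j\Big),$$
and let $\bar z$ be its mean. A point $c\in Z$ is a *centre* of $C$ if
$$|\langle v,c-\bar z\rangle|\le\tfrac1{10}\big(\operatorname{Var}_{\pi_C}\langle v,z\rangle\big)^{1/2}\quad\text{for all }v\in\mathbb R^k .$$
To a centre we attach the *allocation*
$$w_j(c)=2c_j+\frac{1+\log k}{k},\qquad\text{with total }\ \omega:=\sum_jw_j(c)=5+\log k .$$

**Proposition 2.** *Let $c$ be a centre of $C$ and let $w=w(c)$.*

*(a) Every affine function $\phi$ satisfies $\pi_C\{z:\phi(z)\ge\phi(c)\}\ge1/4$.*

*(b) For every $K>0$, we have $\pi_C\{z:\sum_j(z_j-w_j)_+>K/k\}\le e^{1-K}$.*

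Part (a) is the usual basis of cutting-plane methods. Part (b) is the reason for the entropy factor. It says that one allocation of logarithmic total size nearly dominates all but an exponentially small share of the weights in $C$.

**Audits.** An *audit* of size $n$ with allocation $w\in(0,\infty)^k$ draws fresh independent pairs $(J_i,X_i)$. Here $J_i=j$ with probability $w_j/|w|$, where $|w|=\sum_jw_j$, and $X_i\sim R_{J_i}$. The audit gives the unbiased estimate
$$\widehat L_a(f,z)=\frac{|w|}{n}\sum_{i=1}^n\frac{z_{J_i}}{w_{J_i}}\big(\sigma_{J_i}f(X_i)-af(X_i)^2\big)-2a\gamma ,$$
which is again affine in $z$.

**Proposition 3.** *Fix a centre $c$ of $C$, a finite family $\mathcal W$ of gambles, $a,\eta\in(0,1]$ and $K,\Lambda\ge1$. Run an audit with allocation $w(c)$ and size $n\ge8\omega K\Lambda/(\eta^2\gamma)$. With probability at least $1-4k|\mathcal W|e^{-\Lambda}$, the set*
$$\mathcal B=\{z\in C:|\widehat L_a(f,z)-L_a(f,z)|>\eta V(f,z)\text{ for some }f\in\mathcal W\}$$
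*satisfies $\pi_C(\mathcal B)\le2e^{1-K}$.*

So an audit of size about $Km$ is accurate outside a share $e^{-K}$ of $C$, with only logarithmic dependence on the number of sources.

### 3.2 Credal Plausibility and Specification Hypotheses

A cutting-plane method needs about $k$ cuts. Estimating each cut on every source would cost $km$ observations per cut, and $k^2m$ in total. We instead estimate the cuts cheaply at first and revise them on a dyadic schedule.

A block of $K$ cuts is only meant to reduce the measure of $C$ by a factor $e^{-\Theta(K)}$. By Proposition 3, one audit of size about $Km$ is accurate enough for the whole block. When two blocks merge, we keep their gambles but discard the estimated cuts. Weights removed by mistake can then return, and a larger audit examines them again. Each level of the schedule costs about $km$ observations, and there are logarithmically many levels.

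The parameters are
$$D=\big\lceil\log_2\big(16k\log(4k^2/\gamma)\big)\big\rceil,\quad \eta=\frac1{6D},\quad \Lambda=3D+\Big\lceil\log_2\frac2\alpha\Big\rceil,\quad a_d=1-3d\eta .$$

**Algorithm 1:** `collect`$(C,d)$

1. Compute a centre $c$ of $C$ as in Appendix A.1.
2. If $d=0$, return the outputs of $\Lambda$ independent runs of `witness`$(P^c,Q^c)$.
3. Set $\mathcal W_1\leftarrow$ `collect`$(C,d-1)$.
4. Run an audit with allocation $w(c)$ and size $\lceil20\,\omega\,2^d\Lambda/(\eta^2\gamma)\rceil$. Put $F(z)=\max_{f\in\mathcal W_1}\widehat L_{a_d+\eta}(f,z)$.
5. If $\min_CF>0$, return $\mathcal W_1$.
6. Set $C'=\{z\in C:F(z)\le2\eta\gamma\}$ and $\mathcal W_2\leftarrow$ `collect`$(C',d-1)$. Return $\mathcal W_1\cup\mathcal W_2$.

The polytope $C'$ has full dimension, because $F$ is continuous and is nonpositive somewhere in $C$.

**Algorithm 2:** `separation_test`

1. Set $\mathcal W\leftarrow$ `collect`$(Z,D)$.
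2. Run an audit with allocation $(1,\dots,1)$ and size $\lceil576k\Lambda/\gamma\rceil$.
3. Maximise $\min_{z\in Z}\sum_{f\in\mathcal W}q_f\widehat L_{1/6}(f,z)$ over probability vectors $q$ on $\mathcal W$.
4. If the maximum is positive, reject and return $g=\sum_fq_ff$. Otherwise, do not reject.

**Theorem 4.** *Let $T$ be any base test and let the sources be arbitrary.*

*(a) The probability that Algorithm 2 rejects and returns a gamble $g$ violating*
$$\min_{P\in\mathcal C_X}Pg>\max_{Q\in\mathcal C_Y}Qg\tag{1}$$
*is at most $\alpha$. In particular, it has level $\alpha$ for the plausibility hypothesis.*

*(b) If $T$ $\delta$-separates $\mathcal C_X$ from $\mathcal C_Y$, it rejects with probability at least $1-\alpha$.*

*(c) For an absolute constant $C_1$, the total number of observations never exceeds*
$$C_1\,\frac{km}{\delta^2}\,\log^5\Big(\frac{km}{\delta}\Big)\log\Big(\frac{km}{\alpha\delta}\Big).$$
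*The running time and the number of calls to $T$ are polynomial in $k$, $m$, $1/\delta$ and $1/\alpha$.*

Taking $\ell=1$ gives the specification test. Part (a) does not require $T$ to be calibrated. Inequality (1) also explains a rejection: there is a price at which the holder of $\mathcal C_X$ would buy $g$ and the holder of $\mathcal C_Y$ would sell it.

### 3.3 Credal Inclusion and Equality Hypotheses

As in Chau et al. (2024), these hypotheses reduce to specification tests with a Bonferroni correction.

**Corollary 5.** *Every base test is inherited by polynomial-time tests of inclusion and equality that use $\tilde O(\ell rm/\delta^2)$ observations on demand. For all four hypotheses, a fixed design with $\tilde O(km/\delta^2)$ observations per source also suffices.*

Now let $\mathcal P$ be a convex class of distributions and let $\mathsf d$ be a divergence on $\mathcal P$. Let $m^*(\varepsilon)$ be the least $m$ for which some base test has $\beta_T(P,P)\le1/3$ for all $P\in\mathcal P$, and $\beta_T(P,Q)\ge2/3$ for all $P,Q\in\mathcal P$ with $\mathsf d(P,Q)\ge\varepsilon$.

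**Corollary 6.** *Suppose that all sources lie in $\mathcal P$, and let $\alpha\le1/3$. The following hold with both error probabilities at most $\alpha$.*

*(a) Plausibility and specification can be tested against $\inf_{P\in\mathcal C_X,Q\in\mathcal C_Y}\mathsf d(P,Q)\ge\varepsilon$ with $\tilde O(k\,m^*(\varepsilon))$ observations.*

*(b) If $\mathsf d$ is jointly convex, inclusion can be tested against $\sup_{P\in\mathcal C_X}\inf_{Q\in\mathcal C_Y}\mathsf d(P,Q)\ge\varepsilon$ with $\tilde O(\ell r\,m^*(\varepsilon))$ observations. The same holds for equality, against this inequality in either direction.*

*(c) Each of these problems requires a budget of at least $m^*(\varepsilon)$ observations.*

This covers total variation, squared Hellinger distance, the 1-Wasserstein distance and every other integral probability metric. It applies even where $m^*(\varepsilon)$ has not been determined.

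### 3.4 Optimality

The following lower bounds apply to all procedures, including those that know $T$ completely and have unlimited computing time.

**Theorem 7.** *(a) For all $\ell,r,m$ and $\delta\le1/16$, there is a base test of level $1/4$ on $\{0,1\}$ such that every on-demand plausibility test inheriting it draws, on some instance, at least*
$$\frac{km}{128\,\delta^2}\,(1-2\alpha)\log\frac{1-\alpha}{\alpha}$$
*observations in expectation.*

*(b) Let $\alpha=1/3$, $\delta=2/5$, $r\ge4$, $\ell\le r$ and $m\ge C_0r^{10}$, where $C_0$ is an absolute constant. There is a base test of level $0.02$ on a finite space with the following properties.*

- *Every fixed-design plausibility test inheriting it uses at least $\ell(r-3)m/400$ observations in total, however they are allocated.*
- *With equal sample sizes, every test inheriting it uses at least $(r-3)m/1200$ observations per source. This holds for each of the four hypotheses, with $\ell=1$ for specification and $\ell=r$ for equality.*

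In part (b), a rare observation acts as a key that makes one comparison between two sources readable. Under the alternative, one random key refutes any given weight vector with probability about one half. However, the visible comparisons remain consistent with some weight vector until they contain a cycle, and that takes order $r$ keys. A fixed design cannot know which sources supply the keys.

## 4 Related Work

The closest work is Chau et al. (2024), from which we take the problem and the reduction of inclusion and equality to specification. Brück et al. (2023) and Key et al. (2024) give asymptotic kernel tests with estimated parameters. Aliakbarpour et al. (2019) show that testing whether a discrete distribution is a mixture of two sampled distributions, in total variation, has the same sample complexity as closeness testing. Corollary 6 extends this conclusion to all convex classes and any number of sources, but loses logarithmic factors that their result does not. Kania et al. (2025) model imprecision by a neighbourhood of a known distribution, which can change the testing rate polynomially.

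A classical route to finite-sample validity is to maximise a p-value over the nuisance parameter (Berger and Boos, 1994). For a general base test, a grid search of this kind takes time exponential in $k$, and a union bound over the grid asks for about $km$ observations from every source. For known convex sets, Hellinger separation already gives a single separating function (Le Cam, 1986). Theorem 4 finds such a function when the sets can only be sampled. Niss et al. (2022) and Qiao and Tewari (2023) study convex hull membership with adaptive sampling, for finite-dimensional means.

On-demand sampling is known to give large savings in multi-distribution learning (Blum et al., 2017; Haghtalab et al., 2022). Peng (2023) uses a recursion of a different kind there, and Zhang et al. (2024) reuse samples across rounds. Their bounds depend on the complexity of a hypothesis class, and our problem has no such class. Cutting a convex body through an approximate centroid follows Bertsimas and Vempala (2004). The new ingredient in our upper bound is the combination of Proposition 2(b) with dyadic audits.

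Proposition 1 is a tool for which we claim no priority. It combines the hybrid argument (Yao, 1982) with the decomposition of Hoeffding (1948). Marcussen et al. (2025) relate many-sample distinguishers to a computational Hellinger distance, and Steinberger and Zhang (2026) build distinguishers from sampled sections of a joint test. Kübler et al. (2022) test with a learned witness on held-out data.

## 5 Discussion

When the analyst can choose where to collect data, comparing two convex hulls costs about as much per source as comparing two distributions. Any improvement in two-sample testing therefore carries over to credal testing.

The right value of $m$ need not be known. Given base tests for all sample sizes, run Algorithm 2 with $m=2^t$ and level $\alpha/(t(t+1))$ for $t=1,2,\dots$, and stop at the first rejection. The overall level is $\alpha$. If the test of size $2^t$ $\delta$-separates the sets, the procedure stops within $\tilde O(k2^t/\delta^2)$ observations with probability at least $1-\alpha$.

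These results are theoretical. The constants and the degree of the running time are large, and we report no experiments. The lower bounds concern the worst base test, and particular tests may do better.

**Future work.** We have not determined the optimal on-demand cost of inclusion and equality. We also do not know whether the logarithms in $m$ can be removed for fixed $k$.

## Appendix A Algorithms

### A.1 Supporting Procedures

**Algorithm 3:** `witness`$(P,Q)$

1. Repeat the following independently $B=\lceil64/\delta^2\rceil$ times.
   - Draw $Y\sim Q^m$ and a seed for $T$, and put $t(\cdot)=T(\cdot,Y)$.
   - For each slot $j\in[m]$, draw four points from $P$ and four from $Q$, with empirical measures $\hat P_j$ and $\hat Q_j$. Put $\hat\mu_{j,s}=s\hat P_j+(1-s)\hat Q_j$.
   - Let $\tilde g$ be the average of $m^2$ independently generated *sections* $x\mapsto t(U_1,\dots,U_{i-1},x,U_{i+1},\dots,U_m)$. For each section, draw $i\in[m]$ and $s\in(0,1)$ uniformly, and then draw $U_j\sim\hat\mu_{j,s}$ independently.
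2. Let $h$ be the average of the $B$ functions $\tilde g$. Draw $x_0\sim(P+Q)/2$ and return $f=\frac{\delta}{80}\,(h-h(x_0))$.

**Computing a centre.** We average $n_0$ independent draws from $\pi_C$. This uses no observations from the sources. If $\Sigma$ is the covariance of $\pi_C$ on the affine hull of $Z$, the average $c$ satisfies $\mathbb E\|\Sigma^{-1/2}(c-\bar z)\|^2\le k/n_0$. So $c$ fails to be a centre with probability at most $100k/n_0$. Drawing within total variation distance $\epsilon$ of $\pi_C$ adds at most $n_0\epsilon$. We choose $n_0$ and $\epsilon$ so that the sum is at most $\alpha2^{-D-2}$. Even on failure, $c$ lies in $Z$, so Algorithm 1 remains well defined.

### A.2 Time Complexity

We count real arithmetic operations, observations and calls to $T$ at unit cost.

Suppose that a log-concave density on a convex body is given by an evaluation oracle, together with inner and outer balls. It can then be sampled to total variation error $\epsilon$ in time polynomial in the dimension, $1/\epsilon$, the logarithm of the ratio of the radii, and the logarithm of the ratio of the extreme density values (Lovász and Vempala, 2007).

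For $\pi_C$, the density ratio is at most $k^{2k}$, since $0\le-\sum_jz_j\log z_j\le2\log k$ on $Z$. In step 6 of Algorithm 1, step 5 has supplied $z_0\in C$ with $F(z_0)\le0$. The function $F$ is convex, and $F\le2\omega k$ on $Z$ because $w_j\ge1/k$. Hence $C'$ contains $(1-\tau)z_0+\tau C$ for $\tau=\eta\gamma/(\omega k)$. Every polytope in the recursion therefore contains a known copy of $Z$ scaled by $\tau^D$. This gives an inner ball whose radius has a polynomially bounded logarithm.

There are fewer than $2^{D+1}=\tilde O(k)$ calls to `collect`, and at most $2^D\Lambda$ gambles. Evaluating a gamble takes $O(Bm^2)$ calls to $T$. The remaining optimisations are linear programs of polynomial size.

## Appendix B Proofs

### B.1 Proof for Proposition 1

The procedure draws $9mB+1\le586m/\delta^2\le1/\gamma$ observations. Since $h$ takes values in $[0,1]$, the output is a gamble.

Consider one repetition, and condition on $Y$ and the seed. Extend $t$ multilinearly to signed measures. Put $\mu_s=sP+(1-s)Q$, $M=\mu_{1/2}$ and $s_*=\min(s,1-s)$, so that $\int_0^1s_*^{-1/2}ds=2\sqrt2$. Given the data, the mean of a section is
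$$g=\frac1m\sum_{i=1}^m\int_0^1g_{i,s}\,ds,\qquad g_{i,s}(x)=t(\hat\mu_{1,s},\dots,\hat\mu_{i-1,s},x,\hat\mu_{i+1,s},\dots,\hat\mu_{m,s}).$$

**Orthogonal expansion.** Fix $s\in(0,1)$, and let $t=\sum_{I\subseteq[m]}t_I$ be the Hoeffding decomposition under $\mu_s^m$. The component $t_I$ depends only on the slots in $I$ and integrates to zero in each of them. In $L^2(\mu_s^m)$ we have $\sum_{I\ne\emptyset}\|t_I\|^2\le1/4$.

Define the random signed measures
$$\rho_j=\hat\mu_{j,s}-\mu_s,\qquad \rho_j'=(\hat P_j-\hat Q_j)-(P-Q).$$
They have mean zero and total mass zero, and they are independent across slots. For bounded $\phi$,
$$\mathbb E(\rho_j\phi)^2\le\frac{\mu_s\phi^2}{4},\qquad \mathbb E(\rho_j'\phi)^2\le\frac{\mu_s\phi^2}{4s_*}.\tag{2}$$
Expanding $\hat\mu_{j,s}=\mu_s+\rho_j$ gives
$$g_{i,s}(x)-\mu_sg_{i,s}=\sum_{I\ni i}t_I(\rho_{I\setminus i},x),\tag{3}$$
where $x$ occupies slot $i$ and $\rho_j$ occupies each other slot $j\in I$. Terms with different $I$ are uncorrelated. Indeed, some slot belongs to only one of the two sets, and averaging over the points of that slot gives zero.

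**Variance.** Applying (2) one slot at a time in (3), we obtain
$$\frac1m\sum_i\mathbb E\operatorname{Var}_{\mu_s}(g_{i,s})\le\frac1m\sum_{I\neq\emptyset}|I|\,4^{1-|I|}\|t_I\|^2\le\frac1{4m}.$$
Since $M\le\mu_s/(2s_*)$, we have $\operatorname{Var}_M\le\operatorname{Var}_{\mu_s}/(2s_*)$. Convexity of the variance and Minkowski's inequality now give
$$\big(\mathbb E\operatorname{Var}_Mg\big)^{1/2}\le\int_0^1(8ms_*)^{-1/2}ds=m^{-1/2}.\tag{4}$$

**Mean difference.** Let $G=m(P-Q)g$. The derivative of $t(\hat\mu_{1,s},\dots,\hat\mu_{m,s})$ in $s$ is $\sum_i(\hat P_i-\hat Q_i)g_{i,s}$. Therefore
$$G=t(\hat P_1,\dots,\hat P_m)-t(\hat Q_1,\dots,\hat Q_m)-\int_0^1W_s\,ds,$$
where, by (3),
$$W_s=\sum_i\rho_i'g_{i,s}=\sum_{I\ne\emptyset}\ \sum_{i\in I}t_I(\rho_{I\setminus i},\rho_i').$$
The inner sums have mean zero and, as before, are uncorrelated for different $I$. By (2), each has $L^2$ norm at most
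$$|I|\,2^{-|I|}s_*^{-1/2}\|t_I\|\le\tfrac12s_*^{-1/2}\|t_I\|.$$
Thus $\|W_s\|_2\le\frac14s_*^{-1/2}$. Averaging also over $Y$ and the seed, we find
$$\mathbb EG=\beta_T(P,Q)-\beta_T(Q,Q)\ge\delta,\qquad\mathbb EG^2\le(1+1/\sqrt2)^2<3 .$$

**Averaging.** Sections take values in $[0,1]$. Hence $m(P-Q)\tilde g$ has mean at least $\delta$ and second moment at most $3+1=4$. By (4),
$$\mathbb E\operatorname{Var}_M\tilde g\le \frac1m+\frac1{4m^2}\le\frac5{4m}.$$
Chebyshev's inequality gives $m(P-Q)h>\delta/2$ with probability at least $1-16/(B\delta^2)\ge3/4$. Moreover,
$$\mathbb E\,(P+Q)(h-h(x_0))^2=4\,\mathbb E\operatorname{Var}_Mh\le5/m,$$
so $(P+Q)(h-h(x_0))^2\le20/m$ with probability at least $3/4$. On both events,
$$(P-Q)f>\frac{\delta^2}{160m}=4\gamma,\qquad (P+Q)f^2\le\frac{\delta^2}{320m}=2\gamma.\qquad∎$$

### B.2 Proof for Proposition 2

(a) The claim is trivial if $\phi$ is constant on $C$. Otherwise, standardise $\phi(z)$ to have mean zero and variance one under $\pi_C$. The result is log-concave. Such a variable is nonnegative with probability at least $1/e$ and has density at most one (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). The standardised value of $\phi(c)$ is at most $1/10$, and $1/e-1/10>1/4$.

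(b) We use the Brascamp–Lieb inequality (Brascamp and Lieb, 1976; Bobkov and Ledoux, 2000). For a probability density $e^{-\Psi}$ on an open convex set, with $\Psi\in C^2$ and $\nabla^2\Psi\succ0$, it states that
$$\operatorname{Var}\phi\le\mathbb E\langle(\nabla^2\Psi)^{-1}\nabla\phi,\nabla\phi\rangle$$
for smooth $\phi$.

For $I\subseteq[k]$, write $z(I)=\sum_{j\in I}z_j$ and $\psi(\theta)=\log\mathbb E_{\pi_C}e^{\theta z(I)}$. Apply the inequality on the relative interior of $C$, to the measure proportional to $e^{\theta z(I)}\pi_C$. Its Hessian form is $v\mapsto k\sum_jv_j^2/z_j$, and Cauchy–Schwarz gives $v(I)^2\le z(I)\sum_jv_j^2/z_j$. Hence $\operatorname{Var}z(I)\le\mathbb Ez(I)/k$ under this measure, which means that $\psi''\le\psi'/k$. It follows that $\psi'(\theta)\le\bar z(I)e^{\theta/k}$ for $\theta\geq0$, and so
$$\psi(k)\le k(e-1)\bar z(I).$$

Taking $\theta=0$ and $I=\{j\}$ also gives $\operatorname{Var}_{\pi_C}z_j\le\bar z_j/k$. Since $c$ is a centre,
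$$\bar z_j\le c_j+\tfrac1{10}\sqrt{\bar z_j/k}\le c_j+\tfrac1{20}(\bar z_j+1/k).$$
This implies $(e-1)\bar z_j\le2c_j+1/k=w_j-(\log k)/k$. Consequently,
$$\mathbb E_{\pi_C}\exp\Big(k\sum_j(z_j-w_j)_+\Big)\le\sum_{I\subseteq[k]}\mathbb E_{\pi_C}e^{k(z(I)-w(I))}\le\sum_{I\subseteq[k]}k^{-|I|}\le e .$$
Markov's inequality completes the proof. ∎

### B.3 Proof for Proposition 3

**A tail bound for any allocation.** Fix $f$ and put $u_j=\sigma_jf-af^2$, so that $|u_j|\le2|f|$. For $y\in\mathbb R^k$, let $U_i=|w|\,(y_{J_i}/w_{J_i})\,u_{J_i}(X_i)$ and
$$\xi_f^\pm(y)=\pm\Big(\frac1n\sum_{i=1}^nU_i-\mathbb EU_1\Big)-\eta\sum_jy_jR_jf^2 .$$
These functions are linear in $y$. For $z\in Z$,
$$|\widehat L_a(f,z)-L_a(f,z)|\le\eta V(f,z)\iff\xi^\pm_f(z)\le2\eta\gamma\text{ for both signs}.\tag{5}$$

Suppose that $0\le y\le w$ coordinatewise. Then $|U_i|\le2|w|$ and $\mathbb EU_i^2\le4|w|\sum_jy_jR_jf^2$. Take $\theta=\eta/(4|w|)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
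$$\mathbb Ee^{\pm\theta(U_i-\mathbb EU_i)}\le e^{\theta^2\mathbb EU_i^2}\le\exp\Big(\theta\eta\sum_jy_jR_jf^2\Big).$$
Thus $\mathbb Ee^{n\theta\xi_f^\pm(y)}\le1$, and
$$\mathbb P\big(\xi_f^\pm(y)>x\big)\le\exp\Big(-\frac{\eta nx}{4|w|}\Big)\qquad(0\le y\le w,\ x>0).\tag{6}$$

Now take $w=w(c)$, and split $z=(z\wedge w)+(z-w)_+$.

**The covered part.** Let $\mathcal B_1$ be the set of $z\in C$ with $\xi^\pm_f(z\wedge w)>\eta\gamma$ for some $f\in\mathcal W$ and some sign. By (6) and Fubini's theorem,
$$\mathbb E\,\pi_C(\mathcal B_1)\le2|\mathcal W|e^{-2K\Lambda}\le2|\mathcal W|e^{-K-\Lambda}.$$
So $\pi_C(\mathcal B_1)\le e^{1-K}$, except with probability at most $2|\mathcal W|e^{-\Lambda}$.

**The excess.** Apply (6) to each $y=w_j\mathbf e_j$ with $x=\eta\gamma/K$, and recall that $w_j\ge1/k$. Except with probability at most $2k|\mathcal W|e^{-2\Lambda}$, we have $\xi_f^\pm(\mathbf e_j)\le k\eta\gamma/K$ for all $j$, all $f\in\mathcal W$ and both signs. On this event, $\xi_f^\pm((z-w)_+)\le\eta\gamma$ whenever $\sum_j(z_j-w_j)_+\le K/k$. By Proposition 2(b), this last condition fails only on a set $\mathcal B_2$ with $\pi_C(\mathcal B_2)\le e^{1-K}$.

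On both events, linearity and (5) give $\mathcal B\subseteq\mathcal B_1\cup\mathcal B_2$. ∎

### B.4 Proof for Theorem 4

**Validity.** Condition on $\mathcal W$. Apply (6) to the final audit, with $1/12$ in place of $\eta$, $y=\mathbf e_j$ and $x=\gamma/12$. Since $\sum_jz_j=2$, linearity and (5) show that
$$L_{1/4}(f,z)\le\widehat L_{1/6}(f,z)\le L_{1/12}(f,z)\qquad\text{for all }f\in\mathcal W,\ z\in Z,\tag{7}$$
except with probability at most $2k|\mathcal W|e^{-\Lambda}$.

We have $|\mathcal W|\le2^D\Lambda$, $2^D\ge16k$ and $\Lambda e^{-\Lambda}\le2^{1-\Lambda}$. These give
$$2^D2^{-\Lambda}+2^D\cdot4k\cdot2^D\Lambda e^{-\Lambda}\le8^D2^{-\Lambda}\le\alpha/2 .\tag{8}$$
In particular, (7) fails with probability less than $\alpha$.

Suppose that (7) holds and the algorithm rejects. Since $L_{1/12}$ is concave in the gamble,
$$L_{1/12}(g,z)\ge\sum_fq_fL_{1/12}(f,z)\ge\sum_fq_f\widehat L_{1/6}(f,z)>0\quad\text{for all }z\in Z.$$
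This implies (1) and proves (a).

**A good event.** Now assume that $T$ $\delta$-separates the sets. Let $\mathcal E$ be the event that all of the following hold.

- Every computed point $c$ is a centre.
- Every call with $d=0$ returns some $f$ with $L_1(f,c)>0$.
- In every call with $d\ge1$, the conclusion of Proposition 3 holds for $\mathcal W_1$, with $a=a_d+\eta$ and $K=5\cdot2^{d-1}$.
- Inequality (7) holds.

There are fewer than $2^{D+1}$ calls, so some centre fails with probability at most $\alpha/2$. Each audit is drawn after $C$, $c$ and $\mathcal W_1$ are fixed, so Proposition 3 applies conditionally on the past whenever $c$ is a centre. Proposition 1 likewise applies conditionally on the past, so a call with $d=0$ fails with probability at most $2^{-\Lambda}$. There are at most $2^D$ such calls, and at most $2^D$ audits including the final one. By (8), $\mathbb P(\mathcal E)\ge1-\alpha$.

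**Progress of the recursion.** Put $p_d=\frac45(15/16)^{2^d}$, so that $p_0=3/4$ and $p_d=\frac54p_{d-1}^2$. We claim that, on $\mathcal E$, each call `collect`$(C,d)$ returns a family $\mathcal W$ with
$$\pi_C\big(S_{a_d}(\mathcal W)\big)\le p_d .\tag{9}$$

For $d=0$, choose a returned $f$ with $L_1(f,c)>0$. No $z$ with $L_1(f,z)\ge L_1(f,c)$ survives, so (9) follows from Proposition 2(a).

Let $d\ge1$ and write $p=p_{d-1}$. Since $5\cdot2^{d-1}\ge\log(25e)+2^d\log(16/15)$, the exceptional set of the audit satisfies $\pi_C(\mathcal B)\le p^2/8$. For $z\in C\setminus\mathcal B$ and $f\in\mathcal W_1$,
$$L_{a_{d-1}}(f,z)+2\eta\gamma\le L_{a_d+2\eta}(f,z)\le\widehat L_{a_d+\eta}(f,z)\le L_{a_d}(f,z).\tag{10}$$
The first inequality uses $a_{d-1}=a_d+3\eta$ and $V\ge2\gamma$.

By the last inequality in (10), every $z\in C\setminus\mathcal B$ that lies in $S_{a_d}(\mathcal W_1)$ has $F(z)\le0$. If the call ends at step 5, then $C\cap S_{a_d}(\mathcal W_1)\subseteq\mathcal B$, and (9) follows. Otherwise, since $a_d<a_{d-1}$,
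$$C\cap S_{a_d}(\mathcal W_1\cup\mathcal W_2)\subseteq\mathcal B\cup\big(C'\cap S_{a_{d-1}}(\mathcal W_2)\big).$$

The first two inequalities in (10) give $C'\subseteq\mathcal B\cup S_{a_{d-1}}(\mathcal W_1)$. By induction for the first recursive call, $\pi_C(C')\le p+p^2/8$. The measure $\pi_{C'}$ is $\pi_C$ conditioned on $C'$. Induction for the second call therefore gives
$$\pi_C\big(S_{a_d}(\mathcal W_1\cup\mathcal W_2)\big)\le\frac{p^2}8+\Big(p+\frac{p^2}8\Big)p\le\frac54p^2=p_d .$$
This proves (9).

**No weight survives.** Since $a_D=1/2$, the final family satisfies
$$\pi_Z\big(S_{1/2}(\mathcal W)\big)\le p_D<e^{-2^D/16}\le\Big(\frac{\gamma}{4k^2}\Big)^k.\tag{11}$$
Suppose that $z_0\in S_{1/4}(\mathcal W)$. Then $L_{1/2}(f,z_0)\le-\gamma/2$ for all $f\in\mathcal W$. Also, $L_{1/2}(f,z)\le1$ on $Z$, because $\pm f-f^2/2\le1/2$. Hence $S_{1/2}(\mathcal W)$ contains $(1-\gamma/4)z_0+(\gamma/4)Z$.

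The density ratio of $\pi_Z$ is at most $k^{2k}$. This scaled copy of $Z$ therefore has $\pi_Z$-measure at least $(\gamma/4)^{k-2}k^{-2k}$, which contradicts (11). So $S_{1/4}(\mathcal W)$ is empty.

By (7) and compactness, $\min_{z\in Z}\max_{f\in\mathcal W}\widehat L_{1/6}(f,z)>0$. By the minimax theorem, this is the value computed in step 3 of Algorithm 2. The algorithm rejects, which proves (b).

**Cost.** The calls with $d=0$ use at most $2^D\Lambda/\gamma$ observations. For each $d\ge1$, there are at most $2^{D-d}$ audits, each of size $O(\omega2^d\Lambda D^2/\gamma)$. Including the final audit, the total is $O(2^D\omega D^3\Lambda/\gamma)$. Here $2^D=O(k\log(km/\delta))$, both $\omega$ and $D$ are $O(\log(km/\delta))$, and $\Lambda=O(\log(km/(\alpha\delta)))$. Together with Appendix A.2, this proves (c). ∎

### B.5 Proofs for Corollaries 5 and 6

Inclusion holds exactly when every $P_i$ lies in $\mathcal C_Y$. Run Algorithm 2 on each pair $(\{P_i\},\mathcal C_Y)$ at level $\alpha/k$, and reject if any run rejects. For equality, also run it on each pair $(\{Q_j\},\mathcal C_X)$. Theorem 4 and a union bound give the level, the power and the on-demand cost.

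In a fixed design, store from each source as many observations as the total budget of the largest run. Each run reads these samples in order, so it has its on-demand distribution. All runs may read the same samples, because the union bound needs no independence. This proves Corollary 5.

For Corollary 6, take a base test attaining $m^*(\varepsilon)$ and put $\delta=1/3$. All mixtures lie in $\mathcal P$, so (a) follows from Theorem 4. If $\mathsf d$ is jointly convex, then $P\mapsto\inf_{Q\in\mathcal C_Y}\mathsf d(P,Q)$ is convex. Its maximum over $\mathcal C_X$ is attained at a source, so (b) follows from Corollary 5. For (c), set every $P_i=P$ and every $Q_j=Q$. A credal test with budget $N$ then gives a two-sample test with $N$ observations per sample. ∎

### B.6 Proof for Theorem 7

**Part (a).** Let $T$ reject when its first sample contains a one and its second sample contains none. When the two laws agree, its rejection probability has the form $x(1-x)\le1/4$.

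Put $q=1/(4m)$ and $p=(1+16\delta)q\le1/(2m)$. Let every $P_i$ be $\mathrm{Ber}(p)$ and every $Q_j$ be $\mathrm{Ber}(q)$. Then $T$ $\delta$-separates the sets, since
$$(1-q)^m\big((1-q)^m-(1-p)^m\big)\ge\tfrac34\,m(p-q)(1-p)^{m-1}\ge\delta .$$

Switching any one source $j$ to the other Bernoulli law makes the null true. In either direction, the Kullback–Leibler divergence between the two laws is at most $2(p-q)^2/q=128\delta^2/m$. Let $N_j$ be the number of draws from source $j$.

The change-of-measure inequality of Kaufmann et al. (2016, Lemma 1) states that $\mathbb EN_j$ times this divergence is at least the binary divergence between the two rejection probabilities. Hence, under the alternative,
$$\frac{128\delta^2}{m}\,\mathbb EN_j\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha}.$$
Summing over $j$ proves (a).

**Part (b): the sources.** Put $\nu=r-2$, $\epsilon=1/(40\nu^3)$ and $H=100r^4m^2$. Let $\mathcal A$ be the set of ordered pairs of distinct elements of $[\nu]$, and put $A=|\mathcal A|=\nu(\nu-1)$. For $x\in\mathbb R^\nu$, define $\nabla x\in\mathbb R^{\mathcal A}$ by $(\nabla x)_{(u,v)}=(x_u-x_v)/2$.

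The sample space consists of:

- two symbols $\star$ and $\circ$;
- *keys* $(a,s)\in\mathcal A\times\{\pm1\}^H$;
- *messages* $(a,h,b)\in\mathcal A\times[H]\times\{\pm1\}$.

Fix *pads* $s_a\in\{\pm1\}^H$ for $a\in\mathcal A$. The distribution $\mathsf K$ outputs the key $(a,s_a)$, with $a$ uniform, with probability $40/m$. Otherwise it outputs $\circ$.

For $\mu\in[-1,1]^{\mathcal A}$, the distribution $\mathsf M(\mu)$ draws $a$ and $h$ uniformly, draws a sign $\zeta$ with mean $\mu_a$, and outputs $(a,h,s_a(h)\zeta)$. This distribution is affine in $\mu$.

Put $\mathsf M_u=\mathsf M(\nabla\mathbf e_u)$. For $\lambda\in\Delta_\nu$ and $\theta\in\{0,1\}$, put
$$\mathsf P=\tfrac12\mathsf K+\tfrac12\mathsf M(\nabla\lambda+\theta\epsilon\mathbf 1).$$
The $r$ sources of $\mathcal C_Y$ are $\mathsf K,\mathsf M_1,\dots,\mathsf M_\nu$ and a second copy of $\mathsf M_1$. When $\theta=0$, we have $\mathsf P=\frac12\mathsf K+\frac12\sum_u\lambda_u\mathsf M_u\in\mathcal C_Y$.

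**The base test.** Let $m'=\lfloor m/2\rfloor$, and let $\phi_0$ be the indicator of $\star$. If $X_1,\dots,X_{m'}$ contain a key, let $(a,s)$ be the first one. In that case, define $\phi_1(a,h,b)=b\,s(h)$ on messages with this pair $a$, and $\phi_1=0$ elsewhere. The test rejects if
$$\frac1{m'}\sum_{i\le m'}\big(\phi(X_{m'+i})-\phi(Y_i)\big)>\frac{\epsilon}{8A}$$
for $\phi=\phi_0$, or for $\phi=\phi_1$ when it is defined. The test does not depend on the pads, $\lambda$ or $\theta$.

We have $A^2/\epsilon^2=O(r^{10})$. For large $C_0$, Hoeffding's inequality therefore shows that each one-sided deviation of size $\epsilon/(8A)$ has conditional probability at most $0.01$. So the test has level $0.02$ for every common law of the two samples.

**Separation.** Let $\theta=1$ and $Q\in\mathcal C_Y$. Let $P$ be a mixture that puts weight $t$ on $\mathsf P$ and weight $1-t$ on the point $\star$. If $t\le1/2$, then $P\phi_0-Q\phi_0\ge1/2$, and the power is at least $0.99$.

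If $t>1/2$, a key is found with probability at least $1-(1-10/m)^{m'}>0.98$, and its pair $a$ is uniform. Let $y_u$ be the total weight that $Q$ gives to $\mathsf M_u$. Then
$$P\phi_1-Q\phi_1=\frac1A\big(\nabla(t\lambda/2-y)\big)_a+\frac{t\epsilon}{2A}.$$
The first term changes sign when the pair $a$ is reversed. So the difference is at least $\epsilon/(4A)$ for at least half of all pairs, and the power is at least $0.98\cdot0.5\cdot0.99>0.48$. In both cases,
$$\beta_T(P,Q)-\beta_T(Q,Q)\ge2/5.\tag{12}$$

**Indistinguishability.** Draw the pads uniformly, and independently draw $\lambda$ uniformly from $\Delta_\nu$. Consider a fixed design with at most $r^2m$ observations. Suppose that only $n'\le(\nu-1)m/400$ of them come from $\mathsf P$ or $\mathsf K$, and that the rest come from the $\mathsf M_u$ or the point mass at $\star$. We claim that the laws of the data under $\theta=0$ and $\theta=1$ are within total variation distance $1/8$.

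The *skeleton* of the data records the type of each observation, and its pair $a$ and index $h$ where these exist. Its law does not depend on $\theta$, $\lambda$ or the pads. Two messages share an index $h$ with probability at most $(r^2m)^2/(2H)=1/200$.

Form a multigraph on $[\nu]$ with one edge for each observed key. Each of the $n'$ observations yields a given unordered edge with probability at most $80/(mA)$. The probability that the multigraph contains a cycle, including one of length two, is therefore at most
$$\sum_{j\ge2}\Big(\frac{80\,\nu n'}{mA}\Big)^j\le\sum_{j\ge2}5^{-j}=\frac1{20}.$$

Condition on a skeleton with distinct indices and no cycle, and let $E$ be the set of pairs whose keys appear. A message with pair outside $E$ uses a pad entry that occurs nowhere else in the data. Its sign is thus uniform and independent of the rest of the data. Hence the conditional law of the data depends on $(\theta,\lambda)$ only through the restriction of $\nabla\lambda+\theta\epsilon\mathbf 1$ to $E$.

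Since $E$ is a forest, we can solve $(\nabla x)_a=\epsilon$ for all $a\in E$, one tree at a time, with $0\le x_u\le2\epsilon\nu$. Subtracting the mean gives a solution with $\sum_ux_u=0$ and $|x_u|\le2\epsilon\nu$. On $E$, changing $\theta$ from $0$ to $1$ then has the same effect as replacing $\lambda$ by $\lambda+x$. The total variation distance between the laws of $\lambda$ and $\lambda+x$ is
$$\mathbb P(\lambda+x\notin\Delta_\nu)\le\nu\,\mathbb P(\lambda_1<2\epsilon\nu)\le2\epsilon\nu^3=\frac1{20}.$$
The claim follows from $1/200+1/20+1/20<1/8$.

**Conclusion.** In each configuration below, $\theta=0$ satisfies the null. By (12), $\theta=1$ is an alternative that $T$ detects. An inheriting test would need a gap of $1/3$ between its rejection probabilities, which the claim rules out.

For plausibility, suppose that the design has fewer than $\ell(r-3)m/400$ observations. Place $\mathsf P$ at the least sampled source of $\mathcal C_X$, and let the other sources of $\mathcal C_X$ be the point mass at $\star$. Place $\mathsf K$ at the least sampled source of $\mathcal C_Y$. Since $\ell\le r$, these two sources together receive at most a share $1/\ell$ of the observations, so the claim applies.

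With equal sample sizes $n<(r-3)m/1200$, use the same configuration for plausibility and specification. For inclusion, let $\mathcal C_X$ be generated by $\mathsf P$ and $\ell-1$ copies of $\mathsf M_1$. For equality, let it be generated by $\mathsf P,\mathsf K,\mathsf M_1,\dots,\mathsf M_\nu$. In each case, at most three sources have law $\mathsf P$ or $\mathsf K$. Hence $n'\le3n<(\nu-1)m/400$, and the claim applies again. ∎
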